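\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normL}[1]{\|#1\|_{L_2}}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Estimation bounds and sharp oracle inequalities with Lipschitz loss functions: a proof without peeling}
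\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two main theorems of Alquier, Cottet and Lecu\'e on the estimator
\[
\hat f\in\argmin_{f\in F}\Big(\frac1N\sum_{i=1}^N\ell(f(X_i),Y_i)+\lambda\norm{f}\Big).
\]
The norm is arbitrary, the loss is Lipschitz, and the Bernstein condition holds with any exponent. Neither $\ell$ nor $F$ has to be convex. The proof has no peeling and no union bound. In the subgaussian framework, it applies Talagrand's comparison theorem once, to a normalized excess loss process. In the bounded framework, it is elementary: one short induction replaces both the peeling and Talagrand's concentration inequality.
\end{abstract}

\section{Introduction}

Regularized empirical risk minimizers (RERM) built on the hinge, logistic, Huber or quantile loss admit a common analysis, which uses only the Lipschitz property of the loss and the curvature of the risk. This was shown by Alquier, Cottet and Lecu\'e \cite{ACL}. Their two main results, Theorems~2.1 and~2.2 (we follow the numbering of the first arXiv version), treat subgaussian and bounded classes. Each one bounds the error in the regularization norm, the error in $L_2$ and the excess risk.

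The proof in \cite{ACL} peels the class into a doubly indexed family of shells, with one index for each norm. A deviation inequality is applied on every shell: Talagrand's comparison theorem \cite{Tal87} for subgaussian classes, and his concentration inequality \cite{Tal96} for bounded ones. Two monotonicity lemmas carry the complexity and sparsity conditions across radii. A double series of probabilities is then summed, and the three bounds are derived one after the other.

The known way to avoid peeling is convexity. If the loss and the class are convex, the empirical criterion needs to be examined only near the oracle; see Remark~2.2 in \cite{vdG}. Chinot, Lecu\'e and Lerasle \cite{CLL1,CLL2} simplified the argument of \cite{ACL} in this way, and Theorem~1 in \cite{CLL2} is the closest earlier work. It requires only a local Bernstein condition, but it assumes a convex loss, a convex subgaussian class and the exponent $\kappa=1$. For non-convex losses, \cite{vdG} and \cite{ACL} both use peeling.

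We show that peeling can be removed with no convexity at all. For subgaussian classes, the whole range of scales costs one additional dimension in the Gaussian mean-width. For bounded classes, the contraction principle makes the process linear, and an inequality for a linear process extends from one scale to all others by homogeneity.

\paragraph{Mathematical background and notations.}
Let $(X,Y),(X_1,Y_1),\dots,(X_N,Y_N)$ be i.i.d.\ in $\cX\times\R$ with law $P$, and let $P_N$ be the empirical measure of the $N$ observations. The spaces $L_2$ and $L_\infty$ refer to the law of $X$. The class $F$ lies in a subspace $E$ of $L_2$, which carries a norm $\norm{\cdot}$ with unit ball $B$ and unit sphere $S$. The unit ball of $L_2$ is $B_{L_2}$. We write $\ell_f(x,y)=\ell(f(x),y)$.

\begin{assumption}[Lipschitz loss]\label{ass:lip}
$|\ell_f(x,y)-\ell_g(x,y)|\le|f(x)-g(x)|$ for all $f,g\in F$ and all $(x,y)$.
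\end{assumption}

The oracle $f^*$ minimizes $P(\ell_f-\ell_{f_0})$ over $F$, where $f_0\in F$ is arbitrary; this requires no moment of $Y$. The excess loss, the excess risk and the RERM are
\[
\cL_f=\ell_f-\ell_{f^*},\qquad \cE(f)=P\cL_f,\qquad
\hat f\in\argmin_{f\in F}\big(P_N\ell_f+\lambda\norm f\big).
\]
For a subset $H$ of a Hilbert space, $w(H)=\E\sup_{h\in H}G_h$ is its Gaussian mean-width, $G$ being the canonical Gaussian process. For $H\subset L_2$, we set $\Rad(H)=\E\sup_{h\in H}|N^{-1/2}\sum_i\eps_ih(X_i)|$, where the $\eps_i$ are i.i.d.\ uniform signs independent of the data. The subgaussian norm is $\norm Z_{\psi_2}=\inf\{t>0:\E e^{Z^2/t^2}\le2\}$. The largest coordinate of a vector $x$ is $\max(x)$. As usual, processes are taken to be separable, so that a supremum is an increasing limit of finite maxima.

\paragraph{Proof of Concept.}
The inequality behind the bounded case can be stated at once. Let $W$ be a sum of independent centered random vectors with coordinates in $[-1/20,1/20]$, and let $V$ be the vector of the variances of its coordinates. Lemma~\ref{lem:key} says that, for every deterministic vector $a$,
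\begin{equation}\label{eq:key}
\E e^{\max(a+W)}\cdot\E e^{-\max(a+4W+68V)}\le1 .
\end{equation}
For $a=0$, Jensen's inequality gives $\log\E e^{\max(W)}\le4\,\E\max(W)+68\max(V)$. Up to constants, this is the form of Talagrand's inequality used on each shell in \cite{ACL}. In \eqref{eq:key}, however, every coordinate keeps its own offset and its own variance. There is therefore no need to sort the functions of $F$ by size.

Section~\ref{sec:results} presents the strategy and states the two theorems. Section~\ref{sec:discussion} discusses the origin of the tools. The proofs are in Section~\ref{sec:proofs}, apart from one classical lemma, which is proved in the appendix.

\section{Theoretical Results}\label{sec:results}

\subsection{Proof of the main results: the strategy}

\begin{enumerate}
\item We attach to each $f\in F$ a scale $m(f)\ge1$, such that $m(\hat f)=1$ implies all three bounds.
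\item We check that $m(\hat f)>1$ forces $(P-P_N)\cL_{\hat f}>\delta\, m(\hat f)$, for an explicit level $\delta$ (Proposition~\ref{prop:det}).
\item We show that, with large probability, no $f\in F$ satisfies this inequality (Proposition~\ref{prop:sg} in the subgaussian setting, Proposition~\ref{prop:bd} in the bounded one).
\end{enumerate}

\subsection{The Bernstein condition}

\begin{assumption}\label{ass:bern}
For some $\kappa\ge1$ and $A>0$, every $f\in F$ satisfies $\normL{f-f^*}^{2\kappa}\le A\,\cE(f)$.
\end{assumption}

\subsection{The complexity function and the sparsity parameter}

Each framework comes with a number $\comp(B)\in(0,\infty)$, given in the theorems below. The complexity function is
\[
r(\rho)=\Big(\frac{A\rho\comp(B)}{\sqrt N}\Big)^{1/(2\kappa)}.
\]
A subgradient of $\norm\cdot$ at $f$ is a linear form $\inr{g,\cdot}$ such that $\norm{f+h}-\norm f\ge\inr{g,h}$ for all $h\in E$. Let $\Gamma_{f^*}(\rho)$ be the set of all subgradients at points of $f^*+(\rho/20)B$.

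\begin{definition}[From \cite{LM,ACL}]
For $\rho,r>0$, let
\[
\Delta(\rho,r)=\inf_{h\in\rho S\cap rB_{L_2}}\ \sup_{g\in\Gamma_{f^*}(\rho)}\inr{g,h}.
\]
A radius $\rho^*>0$ solves the \textbf{sparsity equation} if $\Delta(\rho^*,r(2\rho^*))\ge4\rho^*/5$.
\end{definition}

\subsection{Theorem in the subgaussian setting}

We use the Orlicz form of the subgaussian assumption. The other usual forms change $L$ by an absolute factor.

\begin{assumption}\label{ass:sg}
$\norm{(f-g)(X)}_{\psi_2}\le L\normL{f-g}$ for all $f,g\in F$.
\end{assumption}

\begin{theo}[Theorem~2.1 in \cite{ACL}]\label{thm:sg}
Grant Assumptions~\ref{ass:lip}, \ref{ass:bern} and~\ref{ass:sg}. Let $\comp(B)=CLw(B)$, where $C$ is a large enough absolute constant. Let $\rho^*$ solve the sparsity equation, and take $\lambda=5CLw(B)/(8\sqrt N)$. With probability at least
\[
1-2\exp\Big(-\mathbf C\,N^{1/(2\kappa)}\big(\rho^*w(B)\big)^{(2\kappa-1)/\kappa}\Big),
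\]
where $\mathbf C>0$ depends only on $A$, $\kappa$, $L$ and $C$, the RERM satisfies
\begin{equation}\label{eq:main}
\norm{\hat f-f^*}\le\rho^*,\qquad\normL{\hat f-f^*}\le r(2\rho^*),\qquad\cE(\hat f)\le\frac{r(2\rho^*)^{2\kappa}}A .
\end{equation}
\end{theo}

\subsection{Theorem in the bounded setting}

\begin{assumption}\label{ass:bd}
$\norm f_{L_\infty}\le b$ for all $f\in F$.
\end{assumption}

\begin{theo}[Theorem~2.2 in \cite{ACL}]\label{thm:bd}
Grant Assumptions~\ref{ass:lip}, \ref{ass:bern} and~\ref{ass:bd}. Let $\comp(B)=(1920/7)\Rad(B)$. Let $\rho^*$ solve the sparsity equation, and take $\lambda=720\Rad(B)/(7\sqrt N)$. Then \eqref{eq:main} holds with probability at least
\[
1-2\exp\Big(-\mathbf C\,N^{1/(2\kappa)}\big(\rho^*\Rad(B)\big)^{(2\kappa-1)/\kappa}\Big),
\]
where $\mathbf C>0$ depends only on $A$, $\kappa$ and $b$.
\end{theo}

\section{Discussion}\label{sec:discussion}

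The subgradient computation in Proposition~\ref{prop:det} comes from \cite{LM,ACL}. Dividing an empirical process by a weight is also classical. The weighted process is usually handled by peeling or by a star-shape assumption \cite{BBM,GK}. Proposition~\ref{prop:sg} bounds its increments directly and then uses the comparison theorem as a contraction principle in several variables, a role that this theorem also plays in \cite[Theorem~4.1]{vdG}. The comparison theorem is the only non-elementary result that we quote. As in \cite{ACL}, it serves to bring in the Gaussian mean-width, and it involves no localization. See \cite{KC} for a recent direct proof of its version in expectation.

In the bounded case, we symmetrize and contract the Laplace transform of an offset process, as was done in \cite{LR,KRV}; see also \cite{LRS}. A substitute for Talagrand's inequality for offset processes is obtained in \cite{KRV} from an exponential Efron--Stein inequality. The product form of \eqref{eq:key}, its tensorization, and its use with an event of probability $1/2$ follow Maurey's convex property~$(\tau)$ \cite[Lemmas~4 and~5]{Maurey}. Samson \cite{Samson} derived bounds for suprema of empirical processes from inequalities of this family, and Panchenko \cite{Panchenko} gave another short route to Talagrand's inequality.

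Two steps appear to be new. The first is the additional coordinate in Proposition~\ref{prop:sg}. The second is the dilation of $W$ by $4$ in \eqref{eq:key}, which reduces the induction step to convexity and produces the true variances, with no empirical variance to control.

The argument also gives localized statements, whose hypotheses are needed at one radius only. We have not optimized their numerical constants; see Remark~\ref{rmk:local}.

\section{Proof of Theorem~\ref{thm:sg} and Theorem~\ref{thm:bd}}\label{sec:proofs}

\subsection{More general statements: Theorems~\ref{thm:sg-loc} and~\ref{thm:bd-loc}}

Assumptions~\ref{ass:lip} and~\ref{ass:bern} hold throughout this section. Fix positive numbers $\rho,r,\theta,\lambda$ such that
\begin{equation}\label{eq:cond}
\Delta(\rho,r)\ge\frac{4\rho}5\qquad\text{and}\qquad
\frac{10\,\theta r^{2\kappa}}{7\rho}\le\lambda\le\frac{r^{2\kappa}}{2A\rho}.
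\end{equation}
Put $K=\rho B\cap rB_{L_2}$ and $\delta=\theta r^{2\kappa}$. The bounds to be proved are
\begin{equation}\label{eq:goal}
\norm{\hat f-f^*}\le\rho,\qquad\normL{\hat f-f^*}\le r,\qquad\cE(\hat f)\le r^{2\kappa}/A.
\end{equation}

\begin{theo}\label{thm:sg-loc}
There is an absolute constant $c_1$ such that, if Assumption~\ref{ass:sg} holds and $c_1Lw(K)\le\delta\sqrt N$, then \eqref{eq:goal} fails with probability at most
\begin{equation}\label{eq:p-sg}
2\exp\Big(-\frac{\theta^2Nr^{4\kappa-2}}{c_1^2L^2}\Big).
\end{equation}
\end{theo}

\begin{theo}\label{thm:bd-loc}
If Assumption~\ref{ass:bd} holds and $48\Rad(K)\le\delta\sqrt N$, then \eqref{eq:goal} fails with probability at most
\begin{equation}\label{eq:p-bd}
2\exp\Big(-\frac{\theta^2Nr^{4\kappa-2}}{3D}\Big),\qquad\text{where } D=\max\big(816,\,80\,\theta b^{2\kappa-1}\big).
\end{equation}
\end{theo}

\begin{proof}[Proof of Theorems~\ref{thm:sg} and~\ref{thm:bd}]
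Take $\rho=\rho^*$ and $r=r(2\rho^*)$. Then $r^{2\kappa}/(2A\rho)=\comp(B)/\sqrt N$, and $\lambda$ is $5/8$ of this number in Theorem~\ref{thm:sg} and $3/8$ of it in Theorem~\ref{thm:bd}. So \eqref{eq:cond} holds with $\theta=7/(32A)$ and $\theta=21/(160A)$, respectively. The corresponding values of $\delta\sqrt N$ are $(7/16)CL\rho\,w(B)$ and $72\rho\Rad(B)$. Since $K\subset\rho B$, Theorem~\ref{thm:sg-loc} applies when $C\ge16c_1/7$, and Theorem~\ref{thm:bd-loc} applies as well. Finally,
\[
Nr^{4\kappa-2}=N^{1/(2\kappa)}\big(2A\rho^*\comp(B)\big)^{(2\kappa-1)/\kappa}.\qedhere
\]
\end{proof}

\begin{rmk}[The localized theorems of \cite{ACL}]\label{rmk:local}
The hypotheses of Theorems~8.1 and~8.2 in \cite{ACL} imply ours with $\rho=\rho^*$ and $r=r(2\rho^*)$, once their absolute constant $C$ is at least $c_1$. The failure probabilities there are double series. In Theorem~8.1, the two terms $(j,i)=(0,1)$ and $(1,1)$ already add up to at least \eqref{eq:p-sg}, so that result follows as stated. Theorem~8.2 is recovered up to the numerical constant in the exponent: its first term has the form \eqref{eq:p-bd}, with an exponent larger by a factor of at most $51\cdot2^{4\kappa-2}$.
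\end{rmk}

\subsection{Proofs of Theorems~\ref{thm:sg-loc} and~\ref{thm:bd-loc}}

For $f\in F$, let
\[
h_f=f-f^*,\qquad
m(f)=\max\Big(1,\ \frac{\norm{h_f}}\rho,\ \frac{A\,\cE(f)}{r^{2\kappa}}\Big),\qquad
u_f=\frac{h_f}{m(f)} .
\]
The Bernstein condition gives $\normL{h_f}\le r\,m(f)^{1/(2\kappa)}$. As $\kappa\ge1$ and $m(f)\ge1$, we get
\begin{equation}\label{eq:scale}
\normL{h_f}\le r\sqrt{m(f)}\qquad\text{and}\qquad u_f\in K .
\end{equation}
In particular, $m(\hat f)=1$ implies \eqref{eq:goal}. Both theorems therefore follow from the three propositions below, which concern the event
\[
\Omega=\big\{(P-P_N)\cL_f\le\delta\,m(f)\ \text{ for all }f\in F\big\}.
\]

\begin{proposition}\label{prop:det}
On $\Omega$, we have $m(\hat f)=1$.
\end{proposition}

\begin{proof}
Write $m=m(\hat f)$ and $h=h_{\hat f}$, and suppose that $m>1$. By the definition of $\hat f$ and by \eqref{eq:cond}, on $\Omega$,
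\begin{equation}\label{eq:basic}
\cE(\hat f)+\lambda\big(\norm{\hat f}-\norm{f^*}\big)\le(P-P_N)\cL_{\hat f}\le\delta m\le\tfrac7{10}\lambda\rho m .
\end{equation}
If $m=A\,\cE(\hat f)/r^{2\kappa}$, then $\cE(\hat f)\ge2\lambda\rho m$ and $\norm h\le\rho m$. The left side of \eqref{eq:basic} is then at least $\lambda\rho m$, which is impossible.

Otherwise $m=\norm h/\rho$, so $h/m\in\rho S\cap rB_{L_2}$ by \eqref{eq:scale}. For every subgradient $g$ at a point $f\in f^*+(\rho/20)B$,
\[
\norm{\hat f}-\norm{f^*}\ge\norm{f+h}-\norm f-\rho/10\ge m\inr{g,h/m}-\rho/10 .
\]
Taking the supremum over $g$ gives $\norm{\hat f}-\norm{f^*}\ge\frac45\rho m-\frac1{10}\rho>\frac7{10}\rho m$. Since $\cE(\hat f)\ge0$, this also contradicts \eqref{eq:basic}.
\end{proof}

For the subgaussian framework we recall two standard facts, in which $c$ is an absolute constant. First, for every function $\phi$,
\begin{equation}\label{eq:sum}
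\norm{(P-P_N)\phi}_{\psi_2}\le c\,\norm{\phi(X,Y)}_{\psi_2}/\sqrt N;
\end{equation}
see \cite[Proposition~2.6.1 and Lemma~2.6.8]{Ver}. The second is Talagrand's comparison theorem \cite{Tal87}, \cite[Theorems~8.5.5 and~8.6.1]{Ver}. Let $(v_t)$ be points of a subset $H$ of a Hilbert space with norm $|\cdot|$. If a centered process satisfies $\norm{Z_s-Z_t}_{\psi_2}\le M|v_s-v_t|$ for all $s,t$, then for every $x>0$, with probability at least $1-2e^{-x^2}$,
\begin{equation}\label{eq:comparison}
\sup_{s,t}|Z_s-Z_t|\le cM\big(w(H)+x\diam(H)\big).
\end{equation}

\begin{proposition}\label{prop:sg}
Under the hypotheses of Theorem~\ref{thm:sg-loc}, with $c_1=50c^2$, the probability $\bP(\Omega^c)$ is at most \eqref{eq:p-sg}.
\end{proposition}

\begin{proof}
We record the scale of $f$ in one additional coordinate. Let
\[
Z_f=\frac{(P-P_N)\cL_f}{m(f)},\qquad
v_f=\Big(u_f,\frac r{\sqrt{m(f)}}\Big)\in H:=K\times[0,r]\subset L_2\oplus\R .
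\]
Take $f,g\in F$ with $m=m(f)\ge n=m(g)$, and put $d=(1/n-1/m)\normL{h_g}$. We have
\[
\frac{\cL_f}m-\frac{\cL_g}n=\frac{\cL_f-\cL_g}m-\Big(\frac1n-\frac1m\Big)\cL_g,
\qquad
u_f-u_g=\frac{f-g}m-\Big(\frac1n-\frac1m\Big)h_g .
\]
Since $|\cL_f-\cL_g|\le|f-g|$ and $|\cL_g|\le|h_g|$, these two identities and Assumption~\ref{ass:sg} give
\[
\Big\|\frac{\cL_f}m-\frac{\cL_g}n\Big\|_{\psi_2}
\le L\Big(\frac{\normL{f-g}}m+d\Big)\le L\big(\normL{u_f-u_g}+2d\big).
\]
By \eqref{eq:scale}, the additional coordinate controls $d$:
\[
d\le r\sqrt n\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big)\Big(\frac1{\sqrt n}-\frac1{\sqrt m}\Big)
\le2\Big(\frac r{\sqrt n}-\frac r{\sqrt m}\Big).
\]
Hence $\norm{Z_f-Z_g}_{\psi_2}\le5cL|v_f-v_g|/\sqrt N$ by \eqref{eq:sum}. Moreover, $w(H)\le w(K)+r$, $\diam(H)\le3r$ and $Z_{f^*}=0$. So for $x\ge1/2$, \eqref{eq:comparison} shows that with probability at least $1-2e^{-x^2}$,
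\[
\sup_{f\in F}Z_f\le\frac{5c^2L}{\sqrt N}\big(w(K)+r+3rx\big)\le\frac{c_1L}{2\sqrt N}\big(w(K)+rx\big).
\]
For $x=\delta\sqrt N/(c_1Lr)$, the right side is at most $\delta$ and $2e^{-x^2}$ equals \eqref{eq:p-sg}. If this $x$ is less than $1/2$, then \eqref{eq:p-sg} exceeds $1$ and there is nothing to prove.
\end{proof}

We turn to the bounded framework, starting with inequality \eqref{eq:key}.

\begin{lemma}\label{lem:key}
Let $J$ be a finite set, and let $\xi_1,\dots,\xi_N$ be independent centered random vectors in $[-1/20,1/20]^J$. Put $W=\sum_i\xi_i$ and $V=(\E W_j^2)_{j\in J}$. For every $a\in\R^J$,
\[
\E e^{\max(a+W)}\cdot\E e^{-\max(a+4W+68V)}\le1 .
\]
\end{lemma}

\begin{proof}
We use induction on $N$; for $N=0$ there is equality. Let $\xi=\xi_N$, let $v$ be its vector of variances, and define
\[
\Psi(x)=\log\E e^{\max(a+x+\xi_1+\dots+\xi_{N-1})},\qquad x\in\R^J .
\]
Adding a constant to all coordinates of $a$ leaves the product unchanged, so we may assume that $\Psi(0)=0$. Condition on $\xi$ and apply the induction hypothesis with $a+4\xi+68v$ in place of $a$. This bounds the product by
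\[
Q=\E e^{\Psi(\xi)}\cdot\E e^{-\Psi(4\xi+68v)} .
\]
The function $\Psi$ is non-decreasing in each coordinate, and it is convex by H\"older's inequality. Let $\pi$ be a subgradient of $\Psi$ at $0$. Then $\inr{\pi,x}\le\Psi(x)\le\max(x)$ for all $x$, which forces $\pi$ to be a probability vector. Write $\Psi(\xi)=U+R$ with $U=\inr{\pi,\xi}$. Then
\[
\E U=0,\qquad|U|\le\tfrac1{20},\qquad0\le R\le\tfrac1{10},\qquad\sigma^2:=\E U^2\le\inr{\pi,v}.
\]
By monotonicity and convexity, $\Psi(4\xi+68v)\ge\Psi(4\xi)\ge4\Psi(\xi)=4U+4R$. By the subgradient inequality, $\Psi(4\xi+68v)\ge4U+68\sigma^2$. The average of these two bounds is
\[
\Psi(4\xi+68v)\ge4U+2R+34\sigma^2 .
\]
Finally, $\log\E e^Z\le\E Z+\E Z^2$ whenever $|Z|\le1$, because $e^z\le1+z+z^2$ on $[-1,1]$. Using also $(p+q)^2\le2p^2+2q^2$, we obtain
\[
\log Q\le\E R+\E(U+R)^2-2\,\E R+\E(4U+2R)^2-34\sigma^2\le-\E R+10\,\E R^2\le0 .\qedhere
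\]
\end{proof}

\begin{proposition}\label{prop:bd}
Under the hypotheses of Theorem~\ref{thm:bd-loc}, the probability $\bP(\Omega^c)$ is at most \eqref{eq:p-bd}.
\end{proposition}

\begin{proof}
Since $|\cL_f|\le|h_f|\le2b$, the event $\Omega$ is almost sure when $\delta\ge4b$. Assume that $\delta<4b$, and set
\[
s=\frac\delta{Dr^2},\qquad\gamma=\frac{sN\delta}3=\frac{\theta^2Nr^{4\kappa-2}}{3D}.
\]
The number $b\delta/r^2$ is at most $4$ if $r>b$, and at most $\theta b^{2\kappa-1}$ if $r\le b$. Hence $sb\le1/80$. For any finite $J\subset F$, we may therefore apply Lemma~\ref{lem:key} to
\[
\xi_i=\big(2s\,\eps_ih_f(X_i)\big)_{f\in J},\qquad a=\big(-2\gamma\,m(f)\big)_{f\in J}.
\]
By \eqref{eq:scale} and $D\ge816$,
\[
68V_f=272\,s^2N\normL{h_f}^2\le272\,s^2Nr^2m(f)\le\gamma\,m(f).
\]
By Markov's inequality, $\sup_{u\in K}|\sum_i\eps_iu(X_i)|\le2\sqrt N\Rad(K)\le N\delta/24$ with probability at least $1/2$. On this event, by linearity, every $f\in J$ satisfies
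\[
4W_f=8s\,m(f)\sum_{i=1}^N\eps_iu_f(X_i)\le\gamma\,m(f),
\]
and so $\max(a+4W+68V)\le0$. The second factor in Lemma~\ref{lem:key} is thus at least $1/2$, and the first is at most $2$. By symmetrization and contraction (Lemma~\ref{lem:contr}),
\[
\E\exp\Big(\max_{f\in J}\big[sN(P-P_N)\cL_f-2\gamma\,m(f)\big]\Big)\le\E e^{\max(a+W)}\le2 .
\]
If some $f\in J$ has $(P-P_N)\cL_f>\delta\,m(f)$, then its bracket exceeds $\gamma\,m(f)\ge\gamma$. By Markov's inequality, this has probability at most $2e^{-\gamma}$. The bound does not depend on $J$, so $\bP(\Omega^c)\le2e^{-\gamma}$.
\end{proof}

\appendix
\section{Technical lemma}

The next lemma is the classical symmetrization and contraction argument (cf.\ Lemma~6.3 and Theorem~4.12 in \cite{LT}), with an offset. We include the proof for completeness.

\begin{lemma}\label{lem:contr}
Grant Assumption~\ref{ass:lip}. For every finite $J\subset F$, $a\in\R^J$ and $s>0$,
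\[
\E\exp\Big(\max_{f\in J}\big[a_f+sN(P-P_N)\cL_f\big]\Big)
\le\E\exp\Big(\max_{f\in J}\Big[a_f+2s\sum_{i=1}^N\eps_ih_f(X_i)\Big]\Big).
\]
\end{lemma}

\begin{proof}
The function $\Phi(x)=e^{\max(a+x)}$ is convex. Let $\zeta_i=(s\cL_f(X_i,Y_i))_{f\in J}$, and let $(\zeta_i')$ be an independent copy of $(\zeta_i)$. By Jensen's inequality, the symmetry of $\zeta_i'-\zeta_i$, and convexity,
\[
\E\Phi\Big(\sum_i(\E\zeta_i-\zeta_i)\Big)\le\E\Phi\Big(\sum_i\eps_i(\zeta_i'-\zeta_i)\Big)\le\E\Phi\Big(2\sum_i\eps_i\zeta_i\Big).
\]
We now replace $x=2\zeta_i$ by $y=(2sh_f(X_i))_{f\in J}$, one index $i$ at a time. Condition on the data and on the other signs, and absorb the other terms into $a$. It suffices to show that $\Phi(x)+\Phi(-x)\le\Phi(y)+\Phi(-y)$. The two numbers $\max(a+x)$ and $\max(a-x)$ have maximum and sum
\[
M=\max_f\big(a_f+|x_f|\big),\qquad\Sigma=\max_{f,g}\big(a_f+a_g+|x_f-x_g|\big).
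\]
By Assumption~\ref{ass:lip}, neither quantity decreases when $x$ is replaced by $y$. The claim follows, because $\Phi(x)+\Phi(-x)=e^M+e^{\Sigma-M}$ is non-decreasing in $M$ on $\{M\ge\Sigma/2\}$ and is non-decreasing in $\Sigma$.
\end{proof}

\end{document}
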